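# A SHORT CONVERGENCE PROOF FOR LI'S METHOD FOR $l_p$ PROBLEMS, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y. Li [*SIAM J. Optim.*, 3 (1993), pp. 609–629] gave two reweighted least-squares methods, GNCS and IRLSL, for minimizing $\|A^Tx-b\|_p^p$ when $A$ has full row rank. Her main theorem concerns $1<p<2$ and a starting point with no zero residual. It states that the iterates converge to the solution and that the multipliers converge, provided that the columns of $A$ whose residuals vanish in the limit are linearly independent. We give a short, self-contained proof that does not need the independence hypothesis. The proof follows a single scalar, which measures the distance of the iterate from the tangent hyperplane to the level set at a limit point. We also recover the local rates, superlinear for GNCS and quadratic for IRLSL, when the solution has no zero residual and the sufficient decrease constant is below $\frac12$.

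**Key words.** discrete estimation, IRLS method, Newton method, global convergence, degeneracy

**AMS subject classifications.** 65K05, 65K10

## 1. Introduction.

Fitting a linear model to data in the $l_p$-norm leads to the problem

$$\min_{x\in\Re^n}\ \psi(x)=\|A^Tx-b\|_p^p, \tag{1.1}$$

where $A=[a_1,\dots,a_m]\in\Re^{n\times m}$ and $b\in\Re^m$. Throughout, $A$ has rank $n$ and $1<p<2$. Then $\psi$ is continuously differentiable and strictly convex, its level sets are bounded, and it has a unique minimizer $x^*$.

The classical method for (1.1) is iteratively reweighted least squares (IRLS), analyzed by Osborne [8] for iterates with no zero residual. Li [6] added a line search, obtaining the method IRLSL. She also introduced the method GNCS, whose weights involve dual multipliers. For $p=1$ GNCS reduces to the method of Coleman and Li [2]; that case is quoted rather than proved in [6], and we do not treat it. In all of these methods a weight tends to infinity as its residual tends to zero. The steps could therefore become short at a nonoptimal point, and the main task of a convergence proof is to exclude this.

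The main theorem of [6], Theorem 4.3, asserts that the iterates converge to $x^*$ and that the multipliers converge. It assumes that the vectors $a_i$ whose residuals vanish at the limit are linearly independent. Once the steps are known to tend to zero, the proof has three stages.

1. The iterates are shown to converge, using the connectedness of their set of limit points [7].
2. The multipliers are shown to converge, using a null-space basis and the independence hypothesis.
3. The limit is shown to be optimal, by following breakpoints and signs over successive iterations.

The first stage needs more than is written in [6], since a strictly convex function can be constant on a connected set with more than one point.

In this paper we replace the three stages by one inequality between two consecutive iterates. It applies before either sequence is known to converge, and it yields the convergence of both. The independence hypothesis is never used.

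Several ingredients are borrowed. The estimates in §2 are essentially Li's and rest on Osborne's quadratic majorant; we prove them again in condensed form. The principle that a small residual must grow unless its multiplier is also small underlies Li's third stage. It appears earlier in Kuhn's analysis of Weiszfeld's method [4]; see also [1] and, for powers of distances, [5]. Normalizing a weighted vector and reading off signs in the limit is the device by which Stewart [9] bounds scaled projections. The part that we have not found elsewhere is the use of the scalar $t^k$ in (3.3) and of the iterations at which $|t^k|$ reaches a new minimum.

The methods and their basic estimates are given in §2. Global convergence and the local rates are proved in §3.

We mostly keep the notation of [6]. A superscript $k$ is an iteration index, and it is omitted when only one iteration is under discussion. The residual is $r=A^Tx-b$. We write $\phi(r)=\|r\|_p^p$ and $g=\nabla\phi(r)$, so that $g_i=p|r_i|^{p-1}\operatorname{sgn}(r_i)$ and $\nabla\psi(x)=Ag$. The values at $x^*$ are $r^*$ and $g^*$. The $i$th diagonal entry of a diagonal matrix $W$ is $W_i$, and $\|\cdot\|$ is the 2-norm.

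## 2. The IRLSL and GNCS methods.

Fix constants $\beta_f,\gamma,\tau\in(0,1)$ and $\rho_B>0$. At a point with no zero residual, define the diagonal matrix $V$ by

$$V_i=|g_i|/|r_i|=p|r_i|^{p-2}.$$

The two methods differ only in a diagonal weight matrix $W$, written $(D^k)^{-2}$ in [6]. IRLSL uses $W=(p-1)V=\nabla^2\phi(r)$. GNCS uses the current multiplier vector $\lambda\in\Re^m$ and sets

$$W_i=\frac{|pg_i-(1-\theta_i)\lambda_i|}{|r_i|},\qquad \theta_i=\frac{\eta}{\gamma|g_i|+\eta}, \tag{2.1}$$

where

$$\eta=\max_i\ \max\left\{\frac{|r_i(g_i-\lambda_i)|}{\phi(r^0)},\ |\lambda_i|-|g_i|\right\}\ge0 .$$

Figure 1 shows the iteration.

> *Given* $x^0$ *with no zero residual and, for* GNCS, *any* $\lambda^0$
>
> **Step 1** Form $W^k$, solve $AW^kA^Td_x^k=-Ag^k$, and set $d^k=A^Td_x^k$;
>
> **Step 2** Set $\lambda^{k+1}=g^k+W^kd^k$;
>
> **Step 3** Obtain $\alpha^k$ from Fig. 2, set $x^{k+1}=x^k+\alpha^kd_x^k$, and repeat.

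FIG. 1. *The* IRLSL *and* GNCS *algorithms.*

If $d^k=0$, then $x^k=x^*$ and $\lambda^{k+1}=g^*$, and the method stops. We consider from now on an infinite sequence of iterates, computed in exact arithmetic.

A *breakpoint* is a number $\alpha>0$ for which $r+\alpha d$ has a zero component. The line search in Fig. 2 uses the breakpoints, the step size $\check\alpha=-g^Td/(d^TVd)$, and the sufficient decrease test

$$\phi(r+\alpha d)\le\phi(r)+\beta_f\,\alpha\,g^Td. \tag{2.2}$$

> *Given* $\tau^k\in[\tau,1)$
>
> **Step 1** Look for the least breakpoint $\alpha_*\in[\check\alpha,\rho_B]$ with $\nabla\phi(r+\alpha_*d)^Td\ge0$. If it exists and satisfies (2.2), set $\omega=\alpha_*$;
>
> **Step 2** Failing this, set $\omega=1$ if the value $1$ satisfies (2.2), and $\omega=\check\alpha$ if it does not;
>
> **Step 3** If $\omega$ is not a breakpoint, return $\alpha^k=\omega$. Otherwise return $\alpha^k=\alpha_\sharp+\tau^k(\omega-\alpha_\sharp)$, where $\alpha_\sharp$ is the largest breakpoint below $\omega$, or $0$ if there is none.

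FIG. 2. *The line search of* [6].

*Remark.* The returned step size is never a breakpoint, so no iterate has a zero residual. It also satisfies $\tau\omega\le\alpha^k\le\omega$. The particular formulas for $\tau^k$ in [6] play no part below.

LEMMA 2.1. *For both methods,*

$$(p-1)V_i^k\le W_i^k\le(p+1)V_i^k\qquad\text{and}\qquad\alpha^k\ge\tau(p-1). \tag{2.3}$$

*Moreover,* $\{\psi(x^k)\}$ *is decreasing,* $\{x^k\}$ *is bounded,* $d^k\to0$, *and* $x^{k+1}-x^k\to0$.

*Proof.* The bounds on $W_i$ are trivial for IRLSL. For GNCS they follow from (2.1), because $|\lambda_i|\le|g_i|+\eta$ gives

$$(1-\theta_i)|\lambda_i|\le\frac{\gamma|g_i|\,(|g_i|+\eta)}{\gamma|g_i|+\eta}\le|g_i|.$$

In particular, the linear system in Fig. 1 is positive definite. It gives $-g^Td=d^TWd$, so $p-1\le\check\alpha\le p+1$. Therefore $\tau(p-1)\le\alpha^k\le\max\{\rho_B,p+1\}$.

The concavity of $z\mapsto z^{p/2}$ gives $|s|^p\le|r_i|^p+\frac12V_i(s^2-r_i^2)$ for all real $s$. Taking $s=r_i+\check\alpha d_i$ and summing over $i$,

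$$\phi(r+\check\alpha d)\le\phi(r)+\check\alpha\,g^Td+\tfrac12(\check\alpha)^2d^TVd=\phi(r)+\tfrac12\check\alpha\,g^Td.$$

Thus $\omega$ always satisfies (2.2) with $\beta=\min\{\beta_f,\frac12\}$ in place of $\beta_f$. By convexity so does $\alpha^k\le\omega$, that is,

$$\psi(x^k)-\psi(x^{k+1})\ge\beta\,\alpha^k\,(d^k)^TW^kd^k .$$

Hence $\{\psi(x^k)\}$ decreases, $\{x^k\}$ is bounded, and the left side tends to zero. Since the residuals are bounded and $p<2$, the weights are bounded away from zero by (2.3), as are the step sizes. Thus $d^k\to0$. Finally, $x^{k+1}-x^k\to0$ because $\{\alpha^k\}$ is bounded and $A$ has rank $n$. □

## 3. Convergence properties.

We begin with global convergence. Put $y^k=W^kd^k$. By Fig. 1,

$$Ay^k=-\nabla\psi(x^k),\qquad\lambda^{k+1}=g^k+y^k, \tag{3.1}$$

so our aim is to show that $y^k\to0$. By (2.3), with $c=\tau(p-1)/(p(p+1))$,

$$r_i^{k+1}-r_i^k=\frac{\alpha^k}{W_i^k}\,y_i^k,\qquad\frac{\alpha^k}{W_i^k}\ge c\,|r_i^k|^{2-p}. \tag{3.2}$$

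Let $\bar x$ be any limit point of $\{x^k\}$, let $\bar r$ be its residual, and define

$$t^k=\nabla\psi(\bar x)^T(\bar x-x^k). \tag{3.3}$$

The next lemma says that near $\bar x$ a late step increases $|t^k|$ unless $y^k$ is small.

LEMMA 3.1. *Let* $K$ *be an infinite set of indices along which* $x^k\to\bar x$ *and* $|t^{k+1}|\le|t^k|$. *Then* $y^k\to0$ *along* $K$.

*Proof.* Suppose not. After passing to a subset of $K$, we may assume that $\|y^k\|$ is bounded away from zero and that

$$y^k/\|y^k\|\to u\ne0,\qquad1/\|y^k\|\to\kappa\in[0,\infty).$$

Then $Au=-\kappa\nabla\psi(\bar x)$ by (3.1).

Consider an index $i$ with $u_i\ne0$. There is a $\delta>0$ such that $u_iy_i^k\ge\delta$ for large $k\in K$, and then (3.2) gives

$$u_i(r_i^{k+1}-r_i^k)\ge c\,\delta\,|r_i^k|^{2-p}.$$

The left side tends to zero by Lemma 2.1. Since $2-p>0$, it follows that $\bar r_i=0$. Since $2-p<1$ and $0\ne r_i^k\to0$ along $K$, the right side eventually exceeds $2|u_ir_i^k|$. Hence $u_ir_i^{k+1}>|u_ir_i^k|$ for large $k\in K$.

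Summing over these indices $i$, we obtain $u^T\bar r=0$ and

$$u^Tr^{k+1}>|u^Tr^k|\qquad\text{for large }k\in K. \tag{3.4}$$

But for every $j$,

$$u^Tr^j=u^T(r^j-\bar r)=(Au)^T(x^j-\bar x)=\kappa\,t^j .$$

So (3.4) reads $\kappa\,t^{k+1}>\kappa|t^k|$. This is impossible, since $\kappa\ge0$ and $|t^{k+1}|\le|t^k|$. □

Applying the lemma twice gives the main theorem.

THEOREM 3.2. *Let* $1<p<2$ *and let* $A$ *have rank* $n$. *Let* $\{x^k\}$ *and* $\{\lambda^k\}$ *be generated by* GNCS *or* IRLSL *from a point with no zero residual. Then* $x^k\to x^*$ *and* $\lambda^k\to g^*$.

*Proof.* Let $\bar x$ be a limit point of $\{x^k\}$, so that $\liminf|t^k|=0$. There is an infinite set $K$ along which

$$|t^{k+1}|\le|t^k|\qquad\text{and}\qquad t^{k+1}\to0 .$$

Indeed, if $t^{k+1}=0$ for infinitely many $k$, take those $k$. Otherwise discard an initial segment containing all the zeros, and take the $k$ for which $|t^{k+1}|$ is a new minimum.

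Let $\tilde x$ be a limit point of $\{x^{k+1}\}_{k\in K}$. Then $\nabla\psi(\bar x)^T(\tilde x-\bar x)=0$, and $\psi(\tilde x)=\psi(\bar x)$ because $\{\psi(x^k)\}$ is monotone. Strict convexity gives $\psi(x)>\psi(\bar x)+\nabla\psi(\bar x)^T(x-\bar x)$ for all $x\ne\bar x$, so $\tilde x=\bar x$. The iterates are bounded and $x^{k+1}-x^k\to0$, so $x^k\to\bar x$ along $K$.

By Lemma 3.1, $y^k\to0$ along $K$, and (3.1) gives $\nabla\psi(\bar x)=0$. Thus $x^*$ is the only limit point of the bounded sequence $\{x^k\}$, and $x^k\to x^*$.

It follows that $t^k=0$ for every $k$, so Lemma 3.1 applies with $K$ equal to the set of all indices. Hence $y^k\to0$ and $\lambda^{k+1}=g^k+y^k\to g^*$. □

*Remark.* Theorem 3.2 contains Theorems 4.2 and 4.3 of [6], and it places no condition on $\{a_i:r_i^*=0\}$. The proof also covers plain IRLS, which has $W=(p-1)V$ and $\alpha^k=\check\alpha=p-1$, as long as none of its iterates has a zero residual.

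We turn to the local rates, which are stated at the end of §4 of [6]. Given Theorem 3.2, the argument is the usual one for Newton-like methods [3].

THEOREM 3.3. *In the setting of Theorem* 3.2, *suppose that* $r^*$ *has no zero component and that* $\beta_f<\frac12$. *Then* $\alpha^k=1$ *for large* $k$, *and* $\{x^k\}$ *converges superlinearly for* GNCS *and quadratically for* IRLSL.

*Proof.* The function $\phi$ is smooth near $r^*$. Let $E^k=W^k-\nabla^2\phi(r^k)$. For IRLSL, $E^k=0$. For GNCS, Theorem 3.2 gives $\lambda^k-g^k\to0$, so $\eta^k\to0$. Since $g_i^*\ne0$, also $\theta_i^k\to0$, and (2.1) gives $E^k\to0$.

Since $d^k\to0$ and $r^k\to r^*$, there is eventually no breakpoint in $(0,\max\{1,\rho_B\}]$. Recall that $-g^Td=d^TWd$ and that the weights are bounded away from zero. Taylor's theorem therefore gives

$$\phi(r+d)-\phi(r)=g^Td+\tfrac12d^TWd+o(\|d\|^2)=\left(\tfrac12+o(1)\right)g^Td. \tag{3.5}$$

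As $\beta_f<\frac12$, the line search returns $\alpha^k=1$ for large $k$. With $h^k=x^k-x^*$ we then have

$$AW^kA^Th^{k+1}=AW^kA^Th^k-\nabla\psi(x^k)=AE^kA^Th^k+O(\|h^k\|^2).$$

The matrices $AW^kA^T$ have uniformly bounded inverses. Hence $\|h^{k+1}\|=O(\|E^k\|\,\|h^k\|+\|h^k\|^2)$, which gives both rates. □

*Remark.* The condition $\beta_f<\frac12$ is left implicit in [6], where the computations take $\beta_f$ equal to machine precision. It cannot be dropped. If $\beta_f>\frac12$, then (3.5) shows that the unit step is eventually always rejected. In that case $\alpha^k\to p-1$, and the convergence is linear with ratio $2-p$. The same happens for IRLSL with $\beta_f=\frac12$ when $n=1$, $\psi'''(x^*)>0$, and $x^0$ lies just to the left of $x^*$, since the cubic Taylor term then makes the unit step fail (2.2).

## 4. Conclusions.

For $1<p<2$ and $A$ of full row rank, GNCS and IRLSL converge to the solution of (1.1) from every starting point with no zero residual, and their multipliers converge to $\nabla\phi(r^*)$. No nondegeneracy assumption is required.

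Beyond the descent estimate, the proof uses two facts about the scalar $t^k$. By strict convexity, the iterates at which $|t^k|$ reaches a new minimum approach the chosen limit point. By Lemma 3.1, late steps near a nonoptimal limit point would increase $|t^k|$. These two facts replace the connectedness argument, the null-space argument, and the analysis of breakpoints in [6]. Lemma 3.1 depends on the inequality $2-p<1$, so the proof does not extend to $p=1$.
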